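# The maximal mutual information of a stochastic binary channel: optimality of the replica symmetric solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the infomax problem for a layer of $P$ stochastic binary neurons driven by $N<P$ Gaussian inputs, when the output noise exceeds a threshold that does not depend on $N$. For every finite $N$ and every coupling matrix with normalized local fields, the mutual information (MI) is at most an explicit replica symmetric (RS) expression. The bound includes a penalty for the distance of the couplings from an incoherent tight frame. Random tight frames attain it as $N\to\infty$ with $\alpha=P/N$ fixed, and we characterize all asymptotically optimal couplings. The optimized MI has a phase transition at $\alpha=1$, where its slope jumps by an explicit amount.

## 1 Introduction

This paper determines the couplings with which a layer of noisy binary neurons transmits the most information about a Gaussian source. For $P\le N$ it suffices to decorrelate the local fields. For $P>N$ they cannot be decorrelated. The MI is then the entropy of a mixture of $2^P$ states, and it is not a function of the spectrum of the couplings.

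Nadal and Parga [1], and then Turiel, Korutcheva and Parga [2], studied this channel with Gaussian random couplings. Reference [2] asks whether the RS ansatz is valid and whether the MI has a phase transition. It also names the maximization of the MI, Linsker's infomax principle [3], as a reason for computing it. For independent Gaussian couplings the RS formula was later proved in [4]. The competing closed form of [2], which differs from it at order $\alpha^3$, is therefore not exact.

Less is known about the optimization. Kabashima [5] gave a replica prediction for rotationally invariant couplings. Message passing has been analysed in that class [6], and the influence of the spectrum on its error is studied in [7]. Universality theorems [8] extend the analysis of such algorithms to delocalized matrices. Optimality of incoherent frames was conjectured in [9] for linear channels with erasures. None of these works bounds the MI of a nonlinear channel sharply over all matrices, which include sparse, repeated and badly conditioned ones.

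We prove such a bound at high noise. Correlations $\Delta_{jk}$ between local fields cost information in proportion to $\sum_{j\ne k}\Delta_{jk}^4$. The difficulty is that every error term must be *linear* in this quantity. A Berry–Esseen estimate gives only its square root, and a truncated high-noise expansion leaves an error proportional to $N$.

Several tools are borrowed. Our estimator is the fixed point of orthogonal message passing [10], a form of the adaptive TAP equations [11]. The repeated integration by parts in Appendix C follows an idea of Nourdin and Peccati [12]. The area argument of Section 4.3 is in the style of [13].

Section 2 defines the model and states the theorem. Sections 3 and 4 treat the equivocation and entropy terms. Section 5 compares the optimum with Gaussian couplings, Section 6 discusses the phase transition, and Section 7 the limits of the result. The technical estimates are proved in the Appendices.

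## 2 The model

The input $\xi\in\mathbb R^N$ is a centred Gaussian vector. Its covariance can be absorbed in the couplings, so we take it to be the identity. The $P\times N$ matrix $J$ has rows $J_j$ of unit length, which gives each local field unit variance. We put $\Delta=JJ^T$. Given $\xi$, the outputs $v_j=\pm1$ are independent, with probabilities $f(v_jJ_j\cdot\xi)$, where
$$f(x)=\tfrac12\bigl(1+\lambda\varphi(x)\bigr),\qquad 0<\lambda\le1 .$$

Let $g$ be a standard Gaussian variable. We assume that $\varphi$ is odd, that $|\varphi|\le1$, that all its derivatives are bounded, and that
$$c_1=E\varphi'(g)\ne0,\qquad E\varphi'''(g)\neq0 .$$
These conditions hold for $\varphi(x)=\tanh\beta x$ at every $\beta>0$. That choice is the hyperbolic tangent neuron of [2], with its output flipped with probability $(1-\lambda)/2$.

For standard Gaussians of correlation $\rho$, Hermite expansion gives
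$$E\varphi(g)\varphi(g')=r(\rho)=c\rho+n(\rho),\qquad c=c_1^2,\qquad n(\rho)=n_3\rho^3+n_5\rho^5+\cdots,$$
with $n_3>0$, all $n_k\ge0$ and $n'(1)<\infty$.

Write $I(J)$ for the MI between $\xi$ and $v$ in nats, and $S$ for the binary entropy. Define
$$\bar\varphi_V(m)=E\varphi(m+\sqrt V g),\qquad R(V)=E\,S\Bigl(\tfrac12+\tfrac\lambda2\bar\varphi_V(\sqrt{1-V}\,g)\Bigr),$$
$$\Lambda(q)=-\frac12\ln(1-q)-\frac{\alpha-1}{2}\ln\Bigl(1+\frac q{\alpha-1}\Bigr),$$
$$i^*(\alpha)=\min_{0\le q<1}\bigl\{\alpha R(1-q)+\Lambda(q)\bigr\}-\alpha R(0).\tag{1}$$
This is the form taken by the prediction of [5] for a flat spectrum. The distance of $J$ from the incoherent tight frames is measured by
$$\mathcal D(J)=\min_{\bar J^T\bar J=\alpha\,\mathrm{Id}}\Bigl\{\|J-\bar J\|_F^2+\sum_{j\ne k}(\bar J_j\cdot\bar J_k)^4\Bigr\}.$$

**Theorem 1.** *Fix $\varphi$ and $\bar\alpha>1$. There are $\lambda_0,\gamma>0$ such that the following holds for $\lambda\le\lambda_0$.*

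*(a) For all $N<P\le\bar\alpha N$ and every $J$,*
$$I(J)\le N\,i^*(P/N)-\gamma\lambda^4\,\mathcal D(J).$$

*(b) If $N\to\infty$ and $P/N\to\alpha\in(1,\bar\alpha]$, then $N^{-1}\max_JI(J)\to i^*(\alpha)$. A sequence of matrices attains this limit if and only if $\mathcal D(J)/N\to0$.*

Matrices with $\mathcal D=o(N)$ exist. Let $\bar J$ be $\sqrt\alpha$ times $N$ columns of a Haar orthogonal matrix, and normalize its rows. Since $\mathrm{Var}|\bar J_j|^2=O(N^{-1})$ and $E(\bar J_j\cdot\bar J_k)^4=O(N^{-2})$, we get $E\mathcal D=O(1)$. Every deterministic unit-norm tight frame with $\max_{j\neq k}|\Delta_{jk}|\to0$ also qualifies.

From now on $C$ and $O(\cdot)$ depend only on $\varphi$ and $\bar\alpha$, and $\lambda$ is as small as required.

## 3 The equivocation term $I_2$

Write $I=I_1-I_2$, with $I_1=H(v)$ and $I_2=H(v|\xi)$. The outputs are conditionally independent, so $I_2=PR(0)$ for every $J$. Only $I_1$ has to be optimized.

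Let $v_{-j}$ denote the outputs other than $v_j$. Put $\mu_j=E[v_j|v_{-j}]$ and $\Theta(\mu)=\mu\operatorname{atanh}\mu$. The operator $\lambda\partial_\lambda$ acts on the probability of $v$ as $\frac12\sum_j(1-\text{flip}_j)$. This gives the usual entropy dissipation identity
$$\lambda\partial_\lambda(P\ln2-I_1)=\sum_jE\,\Theta(\mu_j).\tag{2}$$
Since $\Theta''\ge2$, any two functions $\hat\mu_j$ and $\check\mu_j$ of $v_{-j}$, with $|\hat\mu_j|<1$, satisfy
$$E\Theta(\mu_j)\ge E\bigl[\Theta(\hat\mu_j)+\Theta'(\hat\mu_j)(v_j-\hat\mu_j)\bigr]+E\bigl[2(v_j-\hat\mu_j)\check\mu_j-\check\mu_j^2\bigr].\tag{3}$$
An upper bound on the MI thus follows from a good prediction of each output from the others.

## 4 Calculation of $I_1$

### 4.1 The RS solution

We also need the case in which only a fraction $w\in(0,1]$ of the input variance is unknown. Put
$$\mathcal F_w(q)=\alpha R(V)+\Lambda(q),\qquad V=w(1-q),\qquad G(m,v)=\partial_m\ln\bigl(1+\lambda v\bar\varphi_V(m)\bigr).$$
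The heat equation gives $R'(V)=F/2$. Here $F=F(V)=EG^2$, where $m\sim\mathcal N(0,1-V)$ and $E[v|m]=\lambda\bar\varphi_V(m)$. Both $F$ and $F'$ are $O(\lambda^2)$. Hence $\mathcal F_w$ has a single stationary point, which is its minimum:
$$q=(\alpha-1)\frac{VF}{1-VF}.\tag{4}$$

We define a law $\nu$ on $(h,y,x,v)$. Let $y$, $\lambda x$ and $\zeta$ be independent centred Gaussians with variances $1$, $wq$ and $V$. Set $\sqrt w\,h=\lambda x+\zeta$, and let $v$ be the output for the field $\sqrt w\,h+\sqrt{1-w}\,y$. Evaluating $G$ at $m=\lambda x+\sqrt{1-w}\,y$, define
$$\eta(x,y,v)=\frac{V}{1-VF}\Bigl(\frac G\lambda+Fx\Bigr).$$
We have $E[G|m]=0$, $-E\partial_mG=F$ and $E\zeta G=VF$. With (4), these give
$$\begin{gathered}\nu(\partial_x\eta)=\nu(y\eta)=0,\qquad \nu(hx)=(\alpha-1)\nu(h\eta),\\ \nu(x^2)=(\alpha-2)\nu(x\eta)+(\alpha-1)\nu(\eta^2).\end{gathered}\tag{5}$$
For $w=1$ put $\hat\mu(x)=\lambda\bar\varphi_V(\lambda x)$. Differentiating at the minimum,
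$$\lambda\partial_\lambda\bigl(\alpha\ln2-\min\mathcal F_1\bigr)=\alpha\,\nu(\Theta(\hat\mu)).\tag{6}$$

### 4.2 The exact bound

Let $\Pi$ be an orthogonal projection of rank $N$ whose range contains that of $\Delta$. Let $\Sigma$ be $\Delta$ with its eigenvalues truncated at $K_0=\bar\alpha+1+n'(1)/c$. Put
$$M=\alpha\Pi-\mathrm{Id},\qquad W=\Sigma-\alpha\Pi,\qquad T=\operatorname{tr}(\Delta-\Sigma).$$
The vector of local fields has the law of $h+b$, where $h\sim\mathcal N(0,\Sigma)$ and $b\sim\mathcal N(0,\Delta-\Sigma)$ are independent.

In *setting A* we take $w=1$ and condition on $b$. We write $\varphi_j=\varphi(h_j+b_j)$, $r^b_{jk}=E\varphi_j\varphi_k$, and
$$t_j^2=\min(1,b_j^2)+1-\Sigma_{jj},\qquad \mathcal E=\|W\|_F^2+\sum_{j\ne k}\Sigma_{jk}^4+\sum_jt_j^2 .$$
Note that $E_b\sum t_j^2\le2T$. Let $\langle U,U'\rangle=\sum_{j\ne k}U_{jk}U'_{jk}$.

**Proposition 2.** *There are functions $\hat\mu_j$ of $v_{-j}$, bounded by $\lambda$ and not depending on $b$, such that in setting A*
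$$\begin{aligned}\sum_jE\bigl[\Theta(\hat\mu_j)+\Theta'(\hat\mu_j)(v_j-\hat\mu_j)\bigr]&=P\nu(\Theta(\hat\mu))+O(\lambda^5\mathcal E)\\&\quad+\lambda^4\bigl[2c\langle M,r^b\rangle-c^2\langle M,M\rangle-c^2(\alpha-1)P\bigr],\end{aligned}\tag{7}$$
$$\sum_{j\ne k}W_{jk}E[\hat\mu_jv_k]=\lambda^2c\langle W,M\rangle+O(\lambda^3\mathcal E).\tag{8}$$

The proof occupies Appendices A–D.

*Proof of Theorem 1(a).* Take $\check\mu_j=\lambda^2c\sum_{k\ne j}W_{jk}v_k$. The matrix $r^b$ is a covariance matrix of bounded norm plus a rank-one matrix of trace $O(\mathcal E)$. Hence
$$\sum_jE\check\mu_j^2=\lambda^4c^2\langle W,W\rangle+O(\lambda^6\mathcal E).$$
Insert this, (7) and (8) in (3), and average over $b$. Off the diagonal $M+W=\Sigma$, so
$$\sum_jE\Theta(\mu_j)\ge P\nu(\Theta(\hat\mu))+\lambda^4\mathcal L-C\lambda^5E_b\mathcal E,$$
$$\mathcal L=2c\langle\Sigma,r(\Delta)\rangle-c^2\langle\Sigma,\Sigma\rangle-c^2(\alpha-1)P,$$
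where $r$ acts entrywise.

We have $\operatorname{tr}\Sigma\Delta=\|\Sigma\|_F^2+K_0T$, $\|\Sigma\|_F^2=\|W\|_F^2+\alpha P-2\alpha T$ and $2\Sigma_{jj}-\Sigma_{jj}^2\le1$. Therefore
$$2\langle\Sigma,\Delta\rangle-\langle\Sigma,\Sigma\rangle\ge(\alpha-1)P+\|W\|_F^2+2(K_0-\alpha)T .$$
Schur's product theorem gives $n(\Delta)\succeq n(\Sigma)$. Removing the diagonal terms,
$$\langle\Sigma,n(\Delta)\rangle\ge\langle\Sigma,n(\Sigma)\rangle-n'(1)T\ge n_3\sum_{j\ne k}\Sigma_{jk}^4-n'(1)T .$$
Consequently
$$\mathcal L\ge c^2\|W\|_F^2+2cn_3\sum_{j\ne k}\Sigma_{jk}^4+2c^2T\ge E_b\mathcal E/C .$$
Taking for $\bar J$ the rescaled polar factor of $J$, with $\bar J\bar J^T=\alpha\Pi$, shows that $\mathcal D\le CE_b\mathcal E$. Thus $\sum E\Theta(\mu_j)\ge P\nu(\Theta(\hat\mu))+4\gamma\lambda^4\mathcal D$ for $\lambda\le\lambda_0$. Integrate over the noise from $0$ to $\lambda$, using (2) and (6). ∎

### 4.3 The bound is attained

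*Proof of Theorem 1(b).* By part (a), it remains to show that $\mathcal D=o(N)$ implies $\liminf I/N\ge i^*$.

The conditional probabilities of $v_j$ lie in $[\frac14,\frac34]$. Changing one field therefore changes $I$ by at most $C$ times its change in $L^1$. So we may replace $J$ by the minimizing $\bar J$, at a cost $C\sqrt{N\mathcal D}$.

Write $\xi=\sqrt w\,\xi^1+\sqrt{1-w}\,\xi^2$, with independent standard Gaussian vectors, and put $h=\bar J\xi^1$ and $y=\bar J\xi^2$. We call this *setting B*. Here $\Sigma=\alpha\Pi=\bar J\bar J^T$, $b=t=W=0$, and
$$\mathcal E:=\sum_{j\ne k}M_{jk}^4+\sum_jM_{jj}^2\le C\mathcal D .$$

For a Gaussian observation, the derivative of the MI in the signal-to-noise ratio is half the minimal mean square error [14]. Apply this to the observation $\xi^2$ of $\xi$, whose signal-to-noise ratio is $1/w-1$, with and without conditioning on $v$. Subtracting gives
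$$I\ge\int_0^1\frac{dw}{2\alpha w^2}\,E\bigl|E[\sqrt w\,h\mid y,v]\bigr|^2 .$$
Let $x$ be the function of $(y,v)$ defined in Appendix A, and let $\hat z_j=\lambda x_j+VG_j$. The last expectation is at least $\sum_jE[2\sqrt w\,h_j\hat z_j-\hat z_j^2]$. By Lemma A(iii) and (4), this equals
$$P(wq+V^2F)+o(P)=P\alpha wVF+o(P).$$
Moreover $\partial_w\min\mathcal F_w=\alpha VF/2w$ and $\min\mathcal F_0=\alpha R(0)$. Fatou's lemma gives $\liminf I/N\ge i^*$. ∎

## 5 Comparison with Gaussian couplings

For independent Gaussian couplings, the limiting MI [2, 4] is given by (1) with $\frac{\alpha-1}2\ln(1+\frac q{\alpha-1})$ replaced by $q/2$. The minimum in (1) is at some $q>0$, and $\ln(1+u)<u$ for $u>0$. Gaussian couplings therefore lose an extensive amount of information.

A flat spectrum is not sufficient either. For integer $\alpha$, repeating an orthonormal basis $\alpha$ times gives a tight frame. Its $\mathcal D$ is of order $N$, so it also loses an extensive amount.

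## 6 Discussion of the phase transition

Let $i^{(1)}=\ln2-R(0)$ be the MI of one neuron. For $\alpha\le1$ the optimum is $\alpha i^{(1)}$, attained by orthonormal rows. For $\alpha\downarrow1$, put $q=(\alpha-1)u$ in (1). By (4), $u\to F_0/(1-F_0)$, where $F_0=\lambda^2c$. Hence
$$i^*(\alpha)=\alpha i^{(1)}+\tfrac12(\alpha-1)\bigl[F_0+\ln(1-F_0)\bigr]+o(\alpha-1).$$
The slope of the optimized MI thus jumps at $\alpha=1$. In the notation of [2], $F_0=2k^2/\pi$.

A jump is present at every $\lambda\le1$, including the pure hyperbolic tangent neuron at any finite $\beta$. Take $\bar\alpha=2$ and $\lambda_1=\min(\lambda,\lambda_0)$. By (2), $P\ln2-I_1$ increases with $\lambda$, so we may apply Theorem 1 at $\lambda_1$. Use $\ln2-R(1-q)\ge\lambda_1^2cq/2$ and $\Lambda(q)\le\frac34(\alpha-1)u^2$, with $u=\lambda_1^2c/3$. For $N<P\le2N$ and every $J$, this gives
$$I(J)\le P\,i^{(1)}-\tfrac1{12}\lambda_1^4c^2(P-N).$$

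## 7 Further steps: beyond high noise

Theorem 1 needs $\lambda\le\lambda_0(\varphi,\bar\alpha)$, and we have not estimated $\lambda_0$. We do not obtain the exact optimum at $\lambda=1$ or for the deterministic channel.

Some restriction is unavoidable. Let $\alpha=2$, and replace $\lambda\varphi(x)$ by $\beta x$ clipped to $[-1,1]$, with $\beta$ small. Two identical neurons per input give
$$2\ln2-I_1/N=\beta^4/2+\beta^8/12+O(\beta^{12}).$$
The trial value $q=\beta^2$ gives
$$2\ln2-\min\mathcal F_1\ge\beta^4/2+\beta^8/4-O(\beta^{12}).$$
For this monotone transfer function, the redundant code exceeds (1).

## 8 Conclusions

At high output noise, the RS solution for a flat spectrum bounds the MI of every coupling matrix at every size, and it is the exact infomax value in the large-$N$ limit. The optimal couplings are precisely the asymptotically tight, incoherent frames. A transition at a load of order one, conjectured in [2] for random couplings, does occur for optimized couplings, at $\alpha=1$.

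# Appendices

## A Delocalization of the response

We treat settings A and B together. In setting B, $y$ is handled as a second Gaussian vector alongside $h$, and we suppress it. Let $\tau_k=E[v_k|h]$, with derivative $\tau'_k=O(\lambda)$.

**Notation.**

- The entrywise product is $\odot$. In matrix products, vectors stand for diagonal matrices.
- $O_F(\epsilon)$ denotes a matrix with $E\|\cdot\|_F^2\le C\epsilon^2$.
- Matrices $a\,\mathrm{Id}+a'M$ with bounded coefficients are called *standard*. They are closed under products, since $M^2=(\alpha-2)M+(\alpha-1)\mathrm{Id}$.
- A *test function* has norm $\|\psi\|$ if it and its derivatives, up to a fixed large order, are bounded by $\|\psi\|$ times a fixed polynomial.

For a random matrix of bounded operator norm, put
$$[\![U]\!]=E\sum_{j\ne k}U_{jk}^4+\min_aE\sum_j(U_{jj}-a)^2,$$
and let $[\![U]\!]_0$ be the same with $a=0$. Then $[\![M]\!]_0+[\![\Sigma]\!]\le C\mathcal E$, and $\mathcal E\le CP$.

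### A.1 The estimator

Write $\eta=\eta_0+v\eta_1$. The functions $\eta_1$ and $\partial_y\eta$ are bounded, and every derivative of $\eta$ involving $x$ is $O(\lambda)$. So the equation
$$x=M\eta,\qquad \eta_k=\eta(x_k,y_k,v_k),$$
has a unique solution. Put $D_k=\partial_x\eta_k$ and $A=M(\mathrm{Id}-DM)^{-1}=M+MDA$. From $Mh=(\alpha-1)h$, $\operatorname{tr}M=0$ and the formula for $M^2$,
$$\begin{gathered}h\cdot x=(\alpha-1)h\cdot\eta,\qquad |x|^2=(\alpha-2)x\cdot\eta+(\alpha-1)|\eta|^2,\\ \operatorname{tr}A=\sum_k\bigl[(\alpha-1)D_k+\bigl((\alpha-2)D_k+(\alpha-1)D_k^2\bigr)A_{kk}\bigr].\end{gathered}\tag{A.1}$$

Let $\nabla_lZ=\frac12(Z|_{v_l=1}-Z|_{v_l=-1})$ and $(\nabla x)_{kl}=\nabla_lx_k$. Subtracting the equations before and after a flip gives
$$\nabla x=A(\eta_1+\mathsf R),\qquad|\mathsf R_{ll}|\le C\lambda|\nabla_lx_l|,\qquad|\mathsf R_{kl}|\le C\lambda(\nabla_lx_k)^2\quad(k\neq l).\tag{A.2}$$
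The columns of $\nabla x$ are bounded in $\ell^2$, by contraction. Schur's test then gives $\|\mathsf R\|\le C\lambda(1+\|\nabla x\|)$. Hence $\|\nabla x\|\le C$, and the row and column sums of $|\mathsf R|$ are $O(\lambda)$. Also $\|\mathsf R_{\cdot l}\|_2\le C\lambda(|A_{ll}|+\|A_{\cdot l}\|_4^2)$, so $\mathsf R=O_F(\lambda[\![A]\!]_0^{1/2})$.

Call $j$ *regular* if $|Ex_j|\le1$, and *exceptional* otherwise. For $b=0$, symmetry gives $Ex=0$. The Jacobian of $E[x|h]$ in $\tau$ is $E[\nabla x|h]$, so in general
$$\|Ex\|_2^2\le C\lambda^2\mathcal E.\tag{A.3}$$
The variables $x_j-Ex_j$ are sub-Gaussian, by (A.4) below. *Exceptional sites therefore contribute $O(\lambda^2\mathcal E)$ to the expected sum of any function of at most quadratic growth.*

### A.2 Coupled pairs

A *pair* consists of two copies $(h,v)$ and $(h',v')$, coupled in one of two ways.

- *Type $p$:* $h'=h$, and each $v_k$ is kept with probability $p$ and otherwise resampled.
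- *Type $\rho$:* $h'=\rho h+\sqrt{1-\rho^2}\,\tilde h$, with $\tilde h$ an independent copy, and the outputs are conditionally independent.

Composing these couplings gives a pair again. Let $\delta_l^\sigma$ be the change caused by resetting the label $(v_l,v_l')$ to $\sigma$.

For $\ell\ge2$ and any function $Z$ of a pair,
$$\begin{gathered}\|(Z-EZ)_+\|_{L^\ell}\le C\sqrt\ell\,\|\mathrm{Grad}\,Z\|_{L^\ell},\\ (\mathrm{Grad}\,Z)^2=\sum_l\max_\sigma(\delta^\sigma_lZ)_-^2+|\partial_hZ|^2+|\partial_{h'}Z|^2 .\end{gathered}\tag{A.4}$$
Given $(h,h')$, this is the moment form of the Efron–Stein inequality [15, Theorem 2]. To the conditional mean we apply the Gaussian Poincaré inequality in $L^\ell$. Its gradient contains, besides the mean of $\partial Z$, the covariances of $Z$ with independent bounded scores. These are controlled by the conditional variance.

Put $\mathsf D_l=\partial_{h_l}+\tau'_l\nabla_l$. The covariance formulas for product and Gaussian measures give
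$$\mathrm{Cov}(Y,Z)=E\bigl[\nabla Y^{(p)}\cdot(1-\tau^2)\nabla Z\bigr]+E\bigl[\mathsf DY^{(\rho)}\cdot\Sigma\,\mathsf DZ\bigr].$$
The superscripts denote auxiliary copies, with $p$ and $\rho$ uniform on $[0,1]$. If $Z$ depends on a pair, we apply this to its conditional mean given one member.

Let $Y_k=(h_k,x_k,h'_k,x'_k)$. For each component of $Y_k$ we obtain
$$\mathrm{Cov}(Y_k^i,Z)=E\,\mathcal K^i_kZ,\qquad \mathcal K^i_k=\sum_{l,\partial}K^{i,\partial}_{kl}\,\partial_l,$$
where $\partial_l$ runs over $\partial_{h_l}$, $\partial_{h'_l}$ and the $\delta_l^\sigma$. Each $K^{i,\partial}$ is built from $\Sigma$ (for a component $h$), or from $\nabla x$ and $\mathsf Dx\,\Sigma$ at an auxiliary copy (for a component $x$). These are multiplied on the right by bounded diagonal factors and averaged over the auxiliary copy.

The matrices $\Gamma^{ii'}_{kl}=\mathcal K^i_kY^{i'}_l$ are averages of bounded multiples of
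$$\Sigma,\qquad\mathsf Dx\,\Sigma,\qquad\Sigma\,\mathsf Dx^T,\qquad\nabla x(1-\tau^2)\nabla x'^T,\qquad\mathsf Dx\,\Sigma\,\mathsf Dx'^T,\tag{A.5}$$
each evaluated on a pair.

A function $d$ of $Y_k$ and the label at $k$ is *slow* if it and its derivatives are bounded, and every derivative involving $x$ or $x'$ is $O(\lambda)$. A *word* is a product $L_0$, $L_0dL_1$ or $L_0dMd'L_1$, with letters $L_i\in\{M,A,A'\}$ and slow diagonal factors. Its length is its number of letters.

Substitute (A.2) and $\Sigma=M+\mathrm{Id}+W$ in (A.5). Up to Frobenius errors controlled by $\mathcal E+\lambda^2[\![A]\!]_0$, we obtain sums of $\mathrm{Id}$, matrices $Ad$ and $dA$, and words from a fixed finite list. Add to the list all initial and final segments of its words, and put
$$\mathcal N=\mathcal E+[\![A]\!]_0+\sup[\![U]\!],\qquad\mathcal N'=\mathcal E+\lambda\mathcal N,$$
with the supremum over the list and over all pairs. Every matrix in (A.5) then has $[\![\cdot]\!]\le C\mathcal N$.

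### A.3 The delocalization lemma

**Lemma A.**

*(i) $\mathcal N\le C\mathcal E$.*

*(ii) $E\sum_{j\ne k}(A-M)_{jk}^4\le C\lambda^4\mathcal E$ and $E\sum_j(A-M)_{jj}^2\le C\lambda^2\mathcal E$.*

*(iii) $\sum_{j\text{ regular}}\bigl(E\psi(h_j,x_j,v_j)-\nu(\psi)\bigr)^2\le C\|\psi\|^2\mathcal E$.*

*Proof.* We show $[\![U]\!]\le C\mathcal N'$ for each word of the list, by induction on its length, and $[\![A]\!]_0\le C\mathcal N'$. Then $\mathcal N\le C(\mathcal E+\lambda\mathcal N)$, which gives (i).

*Step 1: fluctuations.* The *places* of a word are its diagonal factors and the matrix $D$ inside each letter $A$. A place splits the word into segments $U'$ and $U''$, and a split letter $A$ belongs to both. The resolvent identity gives, exactly,
$$\delta_lU=\sum U'\,\delta_ld\,U''+\sum U'\,\delta_ld\;U^\circ\,\delta_l\tilde d\,U''.\tag{A.6}$$
The second sum runs over ordered pairs of places. The middle segment $U^\circ$ is evaluated at the new labels and is bounded. In every term, $U'$ or $U''$ is a single letter.

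Let $\mathsf S=\mathrm{Id}+\lambda^2(\nabla x^{\odot2}+\nabla x'^{\odot2})$. It has bounded row and column sums, and $\mathsf S-\mathrm{Id}=O_F(\lambda^2\sqrt{\mathcal N})$. The matrix $(\delta_ld_i)$ has bounded norm, and $(\delta_ld_i)^2\le C\mathsf S_{il}$. When $d=D$ there is an extra factor $\lambda$. In particular, *a term in which a segment equals $U$ carries a factor $\lambda$.*

By (A.6), the squared gradient of $\pm U_{jk}$ is at most
$$C\sum\bigl[U'^{\odot2}(\mathrm{Id}+\mathsf S\mathsf S^T)U''^{\odot2}\bigr]_{jk}.$$
The off-diagonal Frobenius norm of this product is bounded by $C$ times the sum of those of its three factors. Its trace is the sum of the all-diagonal term, which contains a single letter, and terms with at least two off-diagonal factors. So (A.4) and the induction hypothesis give
$$E\sum_{j\ne k}(U-EU)_{jk}^4+\sum_j\mathrm{Var}\,U_{jj}\le C\mathcal N'.$$
For $U=A$ the two sums are $O(\lambda^4\mathcal N)$ and $O(\lambda^2\mathcal N)$.

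Cauchy–Schwarz also bounds each second-order term of (A.6), for any vector $e$:
$$\Bigl\|\sum_le_l\bigl(U'\delta_ld\,U^\circ\delta_l\tilde d\,U''\bigr)_{k\cdot}\Bigr\|_2^2\le C\sum_le_l^2\,(U'^{\odot2}\mathsf S)_{kl}.\tag{A.7}$$
In particular $\|\sum_le_l\delta_lU_{k\cdot}\|_2\le C\|e\|_2$.

*Step 2: one-site laws.* Let $\bar C$ be the average over $k$ of $\mathrm{Cov}\,Y_k=E\Gamma_{kk}$. Then $\sum_kE|\Gamma_{kk}-\bar C|^2\le C\mathcal N$, and the $(h,h')$ block contributes only $C\mathcal E$. Let $\bar\nu$ be the law of $Y^G\sim\mathcal N(0,\bar C)$, with labels drawn at $b=0$.

Let $d$ be slow, and let $Z_k$ be $1$ or the $k$-th row of a word. Let $\bar d$ be the average of $d$ over the label, with $b_k$ set to zero. Resampling the label gives
$$E[(d-\bar d)Z_k]=E\sum_\sigma\Pr(\sigma|h,h')\,d(Y_k,\sigma)\,\delta_k^\sigma Z_k+O(t_k+\lambda E|\nabla_kx_k|).$$
Next solve Stein's equation:
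$$\bar d-\bar\nu(d)=Y\cdot\chi-\bar C:\nabla\chi,\qquad\chi(Y)=\int_0^1E\,\nabla\bar d\bigl(uY+\sqrt{1-u^2}\,Y^G\bigr)\,du.\tag{A.8}$$
The function $\chi$ is slow, and its $x$ components are $O(\lambda)$. Apply $\mathcal K_k^i$ to $\chi_iZ_k$. The discrete chain and product rules leave errors $O(\lambda\|\nabla x_k\|_4^2)$ and $O(\lambda\|K_{k\cdot}\odot\nabla x_k\|_2)$. Together with (A.3), this gives
$$E[d_kZ_k]=\bar\nu(d)EZ_k+\sum_iE[\chi_i\,\mathcal K^i_kZ_k]+\epsilon_k,\qquad\sum_k|\epsilon_k|^2\le C\mathcal N'.\tag{A.9}$$
We have counted the resampling term as one more operator $\mathcal K$, with diagonal $K$.

For $Z_k=1$ and a general test function, the same computation gives
$$\sum_{k\text{ regular}}(E\psi_k-\bar\nu(\psi))^2\le C\|\psi\|^2\mathcal N.$$
Insert this in the first line of (A.1). The covariances of $x$ under $\bar\nu$ then satisfy the equations (5) up to $O(\sqrt{\mathcal N/P})$. The right sides of those equations are $O(\lambda)$-Lipschitz in these covariances. Indeed, the average of $\eta$ over $v$, and the $x$-derivatives of $\eta^2$, have norm $O(\lambda)$. Hence
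$$|\bar\nu(\psi)-\nu(\psi)|\le C\|\psi\|\sqrt{\mathcal N/P},\qquad|\bar\nu(D)|\le C\lambda\sqrt{\mathcal N/P}.$$
This will give (iii) once (i) is proved.

*Step 3: means.* Take $Z_k=U_{k\cdot}$ in (A.9), and expand $\mathcal K_kZ_k$ by (A.6). A first-order term is row $k$ of $(U'\odot\mathcal C)U''$, where $\mathcal C_{ki}=\mathcal K_k\tilde d_i$ and $\tilde d$ is the factor at the place.

The matrix $\mathcal C$ is a sum of matrices $K$ and $\lambda\Gamma$ times slow diagonal factors, plus $O_F(\lambda\sqrt{\mathcal N})$. Its off-diagonal fourth powers have sum $O(\mathcal N')$. Its diagonal equals a slow function up to $O_F(\sqrt{\mathcal N'})$. For an $x$ component these two bounds hold only with $\mathcal N$, but then $\chi_i=O(\lambda)$.

By Cauchy–Schwarz, the off-diagonal part of $U'\odot\mathcal C$ therefore contributes $O_F(\sqrt{\mathcal N'})$. So does the diagonal part, if $U'$ is a single letter. Otherwise $U''$ is a single letter, and we replace $U'_{kk}$ by a constant. This leaves $E[d^*U'']$ with $d^*$ slow.

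The second-order terms are $O_F(\sqrt{\mathcal N'})$ by (A.7), except possibly when $l=k$ and $U'$ has several letters. In that case $U^\circ$ is $A$ at the new labels, and the second place is a $D$. Put $\mathsf L=\mathrm{diag}(\mathsf S_{\cdot k}^{1/2})$. The term is at most $C\lambda\|\mathsf LU^\circ\mathsf L\|_F$, which is at most $C\lambda\|\mathsf LA\mathsf L\|_F$ by the resolvent identity. The squares sum to $C\lambda^2\operatorname{tr}(\mathsf S^TA^{\odot2}\mathsf S)$, whose mean is $O(\lambda^2\mathcal N)$.

We have shown that
$$E[dU]=\bar\nu(d)\,EU+\sum E[d^*L]+O_F(\sqrt{\mathcal N'}),$$
where the sum involves single letters $L$ and is absent when $U$ is a single letter.

For $U=A$ and $d=D/\lambda$, this gives $EA-M=M\,E[DA]=O_F(\lambda\sqrt{\mathcal N})$. Combine this with Step 1 and $\|A-M\|\le C\lambda$. We obtain (ii) with $\mathcal N$ in place of $\mathcal E$, and $[\![A]\!]_0\le C\mathcal N'$. It follows that $E[dL]$ is standard up to $O_F(\sqrt{\mathcal N'})$.

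For a longer word $U=L_0dU_1$, we have $EU=M\,E[dU_1]+M\,E[DU]$, without the last term if $L_0=M$. Invert $\mathrm{Id}-\bar\nu(D)M$. By induction, $EU$ is standard up to $O_F(\sqrt{\mathcal N'})$. With Step 1 this closes the induction. ∎

## B Derivatives of the cavity field

From now on we are in setting A. Fix $j$, and replace $\eta_j$ by a parameter $s$ in $x=M\eta$. In this appendix and the next, $x$ denotes the resulting solution and $X(v,s)$ its $j$-th coordinate. Let $A^0$ be the matrix $A$ with $D_j=0$, and put $a=A^0_{j\cdot}=\partial_sx$. Sums and norms omit the index $j$.

Fix a base point. A tilde denotes the difference from the value at that point. For $V\ge\frac12$, $G(\lambda x,v)/\lambda$ is analytic and bounded in the strip $|\mathrm{Im}\,x|\le1/\lambda$. Within three flips of the base point we therefore have $\tilde x=A^0(\mathcal R+\tilde s\,e_j)$, where $e_j$ is the $j$-th basis vector and
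$$\mathcal R_i=\eta_1\tilde v_i+\sum_{n\ge1}O(\lambda^n)\,\tilde v_i\tilde x_i^n+\sum_{n\ge2}O(\lambda^n)\,\tilde x_i^n.\tag{B.1}$$

The product rule is $\nabla_l(ZZ')=Z\nabla_lZ'+Z'\nabla_lZ-2v_l\nabla_lZ\nabla_lZ'$. In a higher derivative of a product, each index thus belongs to one factor or to both. The resulting tensor is then restricted to distinct indices. By inclusion–exclusion, this restriction only adds terms in which indices of $Z$ are identified with indices of $Z'$.

**Flattenings.** For a family $(Z_i)$, let $\|Z\|_\flat$ be the largest operator norm of a flattening of $(\nabla_{l_1}\cdots\nabla_{l_n}Z_i)$, for $1\le n\le3$. A flattening splits the $n+1$ indices into two nonempty groups.

If both families vanish at the base point, then $\|ZZ'\|_\flat\le C\|Z\|_\flat\|Z'\|_\flat$. To see this, let $i$ be a row index.

- If both factors have a column index, the flattening is a submatrix of a Kronecker product.
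- Otherwise, one factor repeats the rows of the other, with square-summable weights.

The restriction to distinct indices costs a constant factor. Picard iteration in (B.1) now gives $\|x\|_\flat\le C$.

**Marks.** A *mark* is a vector $u$ or the symbol $s$. Given a list $\mathsf m$ of at most three marks, form all derivative tensors of $Z$ of order at most three, in the following way.

- Each mark $s$ supplies one $\partial_s$. All other derivatives are $\nabla$'s.
- Each mark $u$ weights one index by $u_l$. That index is then either summed or kept.
- Any further indices are free.

Let $|Z|_{\mathsf m}$ be the Euclidean norm of the collection of these tensors. Let $[Z]_{\mathsf m}$ be the part without free indices. Cauchy–Schwarz gives
$$|ZZ'|_{\mathsf m}\le C\sum_{\mathsf m=\mathsf m_1\sqcup\mathsf m_2}|Z|_{\mathsf m_1}|Z'|_{\mathsf m_2},\tag{B.2}$$
and no higher order occurs on the right than on the left. Suppose that $Z$ and $Z'$ vanish at the base point and that there are at least two marks. In bounding $[ZZ']_{\mathsf m}$ we can then give each factor a mark, since each has an index and all indices are marked.

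Put $\partial_u=\sum u_l\nabla_l$ and
$$\|u\|_*=\|u\|_4+\|\partial_ux\|_4,\qquad\hat u_i=(u_i^2+|x_i|_u^2)^{1/2}.$$
For the mark $s$ we read $u_i=0$, so that $\|s\|_*=\|a\|_4$.

**Lemma B.**

*(i) Let $z=A^0e$. Every tensor in $|e\cdot x|_u$ that retains an index has norm at most $C\|z\odot u\|_2+C\lambda\|z\odot\hat u\|_2$. The first term is needed only at order one.*

*(ii) $\|\hat u\|_4\le C\|u\|_*$, and $\|\hat u\|_2\le C\|u\|_2$ for vectors $u$.*

*(iii) $\bigl(\sum_i|x_i|_{u,u'}^2\bigr)^{1/2}\le C\lambda\|u\|_*\|u'\|_*$.*

*(iv) $|X|_{u,u',u''}\le C\lambda^2\|a\|_4\|u\|_*\|u'\|_*\|u''\|_*$.*

*(v) The quadratic form $\mathcal Q(u)=\|\nabla\partial_uX\|^2+\|\nabla^2\partial_uX\|^2$ satisfies $\|\mathcal Q\|_F\le C\|a\|_4^2$.*

*Proof.* (i) Write each nonlinear monomial in (B.1) as a product of two factors vanishing at the base point. In each term of the product rule, we can assign the mark to one factor so that the other retains an index. Use the latter as an operator from its summed indices to its remaining ones. Its norm is bounded by $\|\cdot\|_\flat$. It acts on a tensor of norm at most $C^n\|z\odot\hat u\|_2$, and the sum over $n$ converges.

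(ii) Apply (i) to each coordinate. The matrix $(A^0)^{\odot2}$ has bounded row and column sums, so the term with $\lambda$ can be absorbed.

(iii) By (B.2), $|\mathcal R_i|_{u,u'}\le C\lambda(\hat u_i\hat u'_i+|x_i|_{u,u'})$. Take $\ell^2$ norms and absorb the last term.

(iv) No index is free, and $\tilde v_i$ can carry only one mark. So $|\mathcal R_i|_{u,u',u''}$ is bounded by $C\lambda\,\hat u_i|x_i|_{u',u''}$, its permutations, and $C\lambda^2\hat u_i\hat u_i'\hat u_i''$. Sum against $|a_i|$, using Hölder's inequality and (iii).

(v) Let $Q_i$ be the quadratic form $u\mapsto\hat u_i^2$. By (i), $\mathcal Q\preceq C\sum a_i^2Q_i$. We have $\sum Q_i\preceq C$ by (ii), and $\operatorname{tr}Q_i\le C$ because $\|x\|_\flat\le C$. Apply Schur's test to the matrix $(\operatorname{tr}Q_iQ_{i'})$. ∎

## C Expansion of the cavity law

Let $j$ be regular. Let $X$, $X_1$ and $X_2$ denote $X(v,s)$ and its first two $s$-derivatives at $s=0$.

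### C.1 The small parameter

For a pair, put $\mathsf k'=\Sigma\,\tau'(h')\nabla X(v')$ and
$$\begin{aligned}\mathcal Z_j={}&\|a(v)\|_4+\|a(v')\|_4+\|\Sigma_j\|_4+\|\mathsf k'\|_4\\&+\|(1-\tau^2)\nabla X(v')\|_*+\|\tau'\Sigma_j\|_*+\|\tau'\mathsf k'\|_* ,\end{aligned}$$
where the last three norms are taken at $(h,v)$. Fix a large exponent $\ell$, and define
$$\varrho_j^4=\mathcal E/P+\int\|\mathcal Z_j\|_{L^\ell}^4 .$$
The integral runs over both types of pair, with the parameter equal to $1$, uniform, or a product of two uniforms. We claim that
$$\sum_{j\text{ regular}}\varrho_j^4\le C\mathcal E.\tag{C.1}$$

First, all these moments of $\mathcal Z_j$ are comparable. Each $\ell^4$ norm in it equals $e\cdot(\text{vector})$ for some $e$ with $\|e\|_2\le\|e\|_{4/3}=1$. A decrease of the norm is thus bounded by the change of this linear functional.

Apply Lemma B(i), bounding $\|z\odot\hat u\|_2$ by $\|z\|_2\|\hat u\|_4$ or by $\|z\|_4\|\hat u\|_2$. A simultaneous flip of $v_l$ and $v'_l$ adds a cross term, bounded using $\|\nabla_l\nabla X\|_2\le C\lambda\|a\|_4$ and $\|\nabla^2(e\cdot x)\|\le C$. The explicit dependence on $h$ and $h'$ has derivative $O(\lambda)$. So $\mathrm{Grad}\,\mathcal Z_j\le C\lambda\mathcal Z_j$, and (A.4) gives $\|\mathcal Z_j\|_{L^\ell}\le CE\mathcal Z_j$.

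Next we compare with the full system. By Lemma B(i) and (iii), moving $s$ multiplies $\mathcal Z_j$ by at most $e^{C|s|}$. At $s^*=\eta_j$, the cavity and full solutions coincide, and $a=A_{j\cdot}/(1+D_jA_{jj})$.

For $l\ne j$, the vectors $\nabla_lx$ in the two systems differ by $\nabla_l\eta_j$ times an average of $\partial_sx$ after the flip. That average has $\ell^4$ norm $O(\|a\|_4)$, and its $j$-th coordinate is $O(|A_{jj}|+\|a\|_4^2)$. Moreover $\|\nabla\eta_j\|_2\le C\lambda$. Hence
$$\mathcal Z_j\le Ce^{C(|s^*|+|s^{*\prime}|)}\mathcal Z_j^{\rm full}.$$
Here $\mathcal Z_j^{\rm full}$ is the sum of $|A_{jj}|$, $|A'_{jj}|$ and the off-diagonal $\ell^4$ norms of the $j$-th rows of $A$, $\nabla x$, the matrices (A.5) and their transposes.

The variable $s^*$ is sub-Gaussian, so $E\mathcal Z_j\le C\|\mathcal Z_j^{\rm full}\|_{L^4}$. Lemma A(i) gives (C.1).

Below we drop the index $j$ from $\varrho$. For random quantities, $O(\varrho^n)$ refers to as many moments as Hölder's inequality requires.

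### C.2 The expansion

**Lemma C.** *Let $Y=(h_j,X)$, and let $Y^G$ be Gaussian with the same mean and covariance. Let $Z$ be $X_1/\lambda$, or $\varrho^2e\cdot v$ with $\|e\|_2=1$ and $e_j=0$. For test functions of norm one,*
$$E\psi(Y)=E\psi(Y^G)+\mathsf c\cdot E\nabla^3\psi(Y^G)+O(\varrho^4),\qquad|\mathsf c|\le C\varrho^2,$$
$$\mathrm{Cov}(\psi(Y),Z)=E\nabla\psi(Y^G)\cdot\mathrm{Cov}(Y,Z)+O(\varrho^4),$$
$$\mathrm{Cov}(\psi(Y),X_2)=O(\lambda^2\varrho^4).$$
*Also $X_1-EX_1=O(\lambda\varrho^2)$ and $X_2=O(\lambda^2\varrho^2)$.*

*Proof.* The last line follows from Lemma B(i), (A.4) and $X_2=\sum a_i^3\partial_x^2\eta_i$. For the rest we average first over the outputs and then over the fields.

Put $\vartheta=\operatorname{atanh}\tau$. Call a direction $\mathsf k$ *admissible* if it is $\Sigma_j$ or a conditional average of $\mathsf k'$.

*Stage 1: the outputs, given $h$.* Let $Y$ be a bounded linear combination of $X$ and of variables $(\vartheta'\mathsf k)\cdot v$ with $\mathsf k$ admissible. Then $\mathrm{Cov}(Y,Z)=E[K\cdot\nabla Z]$, where
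$$K(v)=(1-\tau^2)\int_0^1E\bigl[\nabla Y(v^{(p)})\mid v\bigr]\,dp .$$
The vectors $K(v)$ and $(1-\tau^2)\nabla Y(v)$ are bounded in $\ell^2$. By the definition of $\varrho$, their norms $\|\cdot\|_*$ are $O(\varrho)$, both at $v$ and at $v^{(p)}$.

As a mark, $K$ is frozen at the base point. We say that $Z$ has

- *degree 2* if $\|\nabla Z\|+\|\nabla^2Z\|=O(\varrho^2)$ and $[Z]_{K,K}=O(\varrho^4)$;
- *degree 3* if $Z=O(\varrho^2)$ and $[Z]_K=O(\varrho^4)$.

By Lemma B, both variables $Z$ of the statement have degree 2, and $X_2/\lambda^2$ has degree 3.

Let $B$ be either of the families $(\nabla_lY)$ and $(K_l)$. Lemma B(i) and (v), averaged over copies in the case of $K$, give
$$\sum_l|B_l|_K^2=O(\varrho^4),\qquad\sum_l|B_l|_\emptyset^4=O(\varrho^4),\qquad\operatorname{tr}(\nabla B\,\nabla B^T)^2=O(\varrho^4),\tag{C.2}$$
with derivatives of $B_l$ taken up to order two. We draw three consequences.

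1. $Z_2=K\cdot\nabla Y$ has degree 2. Write each factor as its base value plus an increment. Terms with one increment are covered by Lemma B(i) and (iv). For the product of the increments, $[\cdot]_{K,K}$ is bounded by (B.2) and the first estimate in (C.2). Its first two derivatives consist of matrix products of two Jacobians, bounded by the third estimate, and terms with a shared index, bounded by the second.

2. If $Z$ has degree 2, then $K\cdot\nabla Z$ has degree 3. Indeed, by the product rule,
$$[K\cdot\nabla Z]_K\le C[Z]_{K,K}+C\Bigl(\sum_l[K_l]_K^2\Bigr)^{1/2}\bigl(\|\nabla Z\|+\|\nabla^2Z\|\bigr).$$

3. $Z_3=\sum_lv_lK_l(\nabla_lY)^2$ has degree 3, by (B.2), (C.2) and Hölder's inequality.

Let $\kappa_n$ denote the cumulants of $Y$. Solve (A.8) for $\psi$, centred at $EY$, and use
$$\nabla_l\chi(Y)=\chi'\nabla_lY-v_l\chi''(\nabla_lY)^2+O(|\nabla_lY|^3).$$
This gives
$$\begin{aligned}E[\psi(Y)Z]=E\psi(Y^G)\,EZ+E\Bigl[&\bigl(\chi'(Z_2-\kappa_2)-\chi''Z_3+O(\varrho^4)\bigr)Z\\&+\chi\,K\cdot\nabla Z-2\sum_lv_lK_l\nabla_l\chi\,\nabla_lZ\Bigr].\end{aligned}$$
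Here $EZ_2=\kappa_2$ and $Z_2-\kappa_2=O(\varrho^2)$. We apply this identity three times.

If $Z$ has degree 3, every term in the bracket is $O(\varrho^4)$. For the last one, use $\|\nabla\chi\|_2\|K\odot\nabla Z\|_2$. So
$$\mathrm{Cov}(\psi(Y),Z)=O(\varrho^4).\tag{C.3}$$

If $Z$ is centred and has degree 2, only $\chi K\cdot\nabla Z$ survives. For the last term, use $\|K\|_4\|\nabla\chi\|_4\|\nabla Z\|_2$. Since $E\chi(Y^G)=E\psi'(Y^G)$, (C.3) gives
$$\mathrm{Cov}(\psi(Y),Z)=E\psi'(Y^G)\,\mathrm{Cov}(Y,Z)+O(\varrho^4).\tag{C.4}$$

For $Z=1$, apply (C.4) to $Z_2$ and (C.3) to $Z_3$, and use $E\chi''(Y^G)=\frac13E\psi'''(Y^G)$. The test functions $(Y-EY)^3$ and $(Y-EY)^4$ identify the coefficients:
$$E\psi(Y)=E\psi(Y^G)+\tfrac16\kappa_3E\psi'''(Y^G)+O(\varrho^4),\qquad\kappa_3=O(\varrho^2),\qquad\kappa_4=O(\varrho^4).\tag{C.5}$$
Finally, (C.4) gives $\kappa_3(Y,Y,Z)=O(\varrho^4)$ for $Z$ of degree 2. In particular $\kappa_3(Y,Y,e\cdot v)=O(\varrho^2\|e\|_2)$. The mixed cumulants obey the same bounds, by polarization.

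*Stage 2: the fields.* Differentiating a conditional cumulant along $\mathsf k$ adds the argument $(\vartheta'\mathsf k)\cdot v$. The chain rule also produces the directions $\vartheta''\mathsf k\odot\mathsf k'$, of size $O(\varrho^2)$ in $\ell^2$, and $\vartheta'''\mathsf k\odot\mathsf k'\odot\mathsf k''$, of size $O(\varrho^3)$ in $\ell^{4/3}$.

Let $m(h)=E[X|h]$, and let $\partial$ denote the gradient in $h$. For admissible directions, Stage 1 gives
$$\|\partial m\|_4=O(\varrho),\qquad\|\partial^2m\,\mathsf k\|_2=O(\varrho^2),\qquad\partial^3m[\mathsf k,\mathsf k',\mathsf k'']=O(\varrho^4).$$
A function $Z$ of $h$ now has

- *degree 2* if $\|\partial Z\|_2=O(\varrho^2)$ and $\partial^2Z[\mathsf k,\mathsf k']=O(\varrho^4)$;
- *degree 3* if $Z=O(\varrho^2)$ and $\mathsf k\cdot\partial Z=O(\varrho^4)$.

By Stage 1, $\kappa_2(X|h)$ has degree 2, as does $E[Z|h]$ for the variables $Z$ of the statement. The functions $\kappa_3(X|h)$, $\mathrm{Cov}(X,Z|h)$ and $E[X_2|h]/\lambda^2$ have degree 3.

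For $Y=(h_j,m)$ we have $\mathrm{Cov}(Y^i,Z)=E[\mathsf k^i\cdot\partial Z]$, with the admissible directions $\mathsf k^1=\Sigma_j$ and $\mathsf k^2=\Sigma\int_0^1E[\partial m(h^{(\rho)})|h]\,d\rho$. The bounds on $m$ show that $\Gamma^{ii'}=\mathsf k^i\cdot\partial Y^{i'}$ has degree 2. They also show that $\mathsf k^i\cdot\partial Z$ has degree 3 whenever $Z$ has degree 2. Stein's equation now reads
$$E[\psi(Y)Z]=E\psi(Y^G)\,EZ+E\Bigl[Z\,\nabla\chi:(\Gamma-E\Gamma)+\sum_i\chi_i\,\mathsf k^i\cdot\partial Z\Bigr].$$
The same three applications give (C.3), (C.4) and the expansion in (C.5) for this $Y$, with a third-order coefficient $O(\varrho^2)$.

To combine the stages, expand the conditional Gaussian in (C.5) to first order in $\kappa_2-E\kappa_2=O(\varrho^2)$. Apply Stage 2 to each term. For the covariance statements, split each covariance by conditioning on $h$. This proves the lemma. ∎

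## D Proof of Proposition 2

Now $x$ is again the full solution, and $X_j$ is the cavity field of site $j$. We take $\hat\mu_j=\hat\mu(X_j)$, a function of $v_{-j}$ only.

Put $\eta^\sharp=\eta-c_1v$. Since $\bar\varphi_V$ is odd and $V=1-O(\lambda^2)$, the test function $\eta^\sharp$ has norm $O(\lambda^2)$. Also $|\eta^\sharp|\le C\min(1,\lambda|x|)+C\lambda^2(1+|x|)$.

Exceptional sites are handled as noted after (A.3). For regular $j$, let $e_j$ be the sum of $\varrho_j^2$, $t_j$, $|M_{jj}|$, $\lambda^{-1}|EX_1-M_{jj}|$, and the deviations of the mean and covariance of $(h_j,X_j)$ from their values under $\nu$.

We have $x_j=X(s^*)$ and $A_{jj}=X'(s^*)/(1-D_jX'(s^*))$, with $X'=\partial_sX$. By Lemma A and (C.1), $\sum e_j^2\le C\mathcal E$. Taylor's formula and Lemma B(iv) give
$$\begin{gathered}x_j=X_j+c_1M_{jj}v_j+\Xi_j,\\ \Xi_j=M_{jj}\eta^\sharp+(X_1-M_{jj})\eta+\tfrac12X_2\eta^2+O(\lambda^2e_j^2),\\ A_{jj}=X_1+\eta X_2+O(\lambda e_j^2),\end{gathered}\tag{D.1}$$
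with $\eta$ and $\eta^\sharp$ evaluated at $(X_j,v_j)$. In particular $\Xi_j=O(\lambda e_j)$.

### D.1 Closing the equations

Define
$$\delta_1=\sum_j\bigl(Eh_jX_j-\nu(hx)\bigr),\qquad\delta_2=\sum_j\bigl(EX_j^2-\nu(x^2)\bigr),\qquad\delta_3=\sum_j(EX_1-M_{jj}),$$
and let $\delta=\sum|\delta_i|$.

For $\psi=\psi_0+v\psi_1$, put $\|\psi\|_-=\|\psi_0\|+\lambda\|\psi_1\|$. Parity refers to reversing $(h,x,v)$ together. Given $h$, the output $v_j$ is independent of the cavity variables, so it can be averaged out. For even $\psi$, the threshold $b_j$ adds to this average an odd part $O(t_j)$ and an even part $O(t_j^2)$.

An odd function has Gaussian mean $O(e_j)$. In Lemma C, every term of size $\varrho_j^2$ that multiplies an odd function is therefore $O(e_j^2)$. Expand the Gaussian means to first order in the covariance, and recall that $\sum M_{jj}=0$. For even $\psi$, evaluated at $(h_j,X_j,v_j)$, we obtain
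$$\begin{aligned}\sum_jE\psi&=P\nu(\psi)+O\bigl(\|\psi\|_-(\mathcal E+\delta)\bigr),\\ \sum_jM_{jj}E\psi&=O(\|\psi\|_-\mathcal E),\\ \sum_jE[\psi\,(X_1-M_{jj})]&=O\bigl(\|\psi\|_-(\lambda\mathcal E+|\delta_3|)\bigr).\end{aligned}\tag{D.2}$$
For odd $\psi$ of bounded norm, $E[\psi X_2]=O(\lambda^2e_j^2)$. With (D.1), this gives
$$\sum_jE[\psi\,\Xi_j]=O(\lambda\mathcal E+|\delta_3|),\tag{D.3}$$
with an additional factor $\lambda$ if $\psi$ does not involve $v$.

By (D.1)–(D.3), the first line of (D.2) also holds with $x_j$ in place of $X_j$, and with $\|\psi\|$ in place of $\|\psi\|_-$. Now take expectations in the three identities (A.1), and use (5).

- In the third, $\|D\|=O(\lambda)$ and $\nu(D)=0$. This gives $\delta_3=O(\lambda(\mathcal E+\delta))$.
- In the first, write $h\eta=c_1hv+h\eta^\sharp$. This gives $\delta_1=O(\lambda(\mathcal E+\delta))$.
- In the second, the right side is $(\alpha-2)c_1x\cdot v+(\alpha-1)cP$ plus a sum of test functions of norm $O(\lambda^2)$. On the left, the square of $c_1M_{jj}v_j$ appears. This gives $\delta_2=-c\sum M_{jj}^2+O(\lambda(\mathcal E+\delta))$.

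Hence
$$\delta=O(\mathcal E),\qquad\delta_3=O(\lambda\mathcal E),\qquad\delta_2=-c\sum_jM_{jj}^2+O(\lambda\mathcal E).\tag{D.4}$$

### D.2 The signal term

Put
$$X^\sharp_j=X_j-c_1\sum_{k\ne j}M_{jk}v_k=(M\eta^\sharp)_j-\Xi_j .$$
We claim that
$$\sum_jE[\varphi_jX^\sharp_j]=Pc_1(\alpha-1)\nu(h\eta^\sharp)+O(\lambda^2\mathcal E).\tag{D.5}$$

The cavity form of (A.2) gives $\nabla_lX_j^\sharp=(a_l-M_{jl})\eta_1+M_{jl}(\eta_1-c_1)+(a\mathsf R)_l$. Here $|\eta_1-c_1|\le C\min(1,\lambda+\lambda|x_l|)$. The comparison in C.1 gives $\|a-A_{j\cdot}\|_4=O(\lambda\varrho_j)$. With Lemma A(ii) and (A.3), we get
$$\sum_{j\text{ regular}}E\|\nabla X^\sharp_j\|_4^4\le C\lambda^4\mathcal E,\qquad E\|\nabla X_j^\sharp\|_2^2\le C\lambda^2\Bigl(1+\sum_lM_{jl}^2(Ex_l)^2\Bigr).\tag{D.6}$$

Let $m^\sharp=E[X_j^\sharp|h]$, and let $\partial$ now denote differentiation along $\Sigma_j$. Three Gaussian integrations by parts, using (A.8) each time, give
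$$E[\varphi_jm^\sharp]=E\varphi_j\,Em^\sharp+E\varphi_j'\,E\partial m^\sharp+\tfrac12E\varphi''_j\,E\partial^2m^\sharp+O(E|\partial^3m^\sharp|).$$
We have $|E\varphi_j|+|E\varphi_j''|\le Ct_j$ and $|E\varphi'_j-c_1|\le Ct_j^2$. We treat the terms in turn.

*First term.* Lemma A(iii) gives $\|E\eta^\sharp\|_2\le C\lambda^2\sqrt{\mathcal E}$. Averaging $v_j$ in (D.1) gives $E\Xi_j=O(\lambda^2e_j)$. At exceptional sites, use $|\eta^\sharp|+|\Xi_j|\le C\lambda(1+|x_j|)$. These terms therefore sum to $O(\lambda^2\mathcal E)$.

*Last two terms.* The derivatives of $m^\sharp$ in $\tau$ are conditional means of $\nabla^nX_j^\sharp$. Apply the chain rule with Lemma B(i) and (iv). This gives
$$|\partial^2m^\sharp|\le O(\lambda^2\varrho_j^2)+C\lambda\varrho_jE[\|\nabla X_j^\sharp\|_4\mid h],$$
$$|\partial^3m^\sharp|\le O(\lambda^2\varrho_j^4)+C\lambda\varrho_j^3E[\|\nabla X_j^\sharp\|_4\mid h].$$
By (D.6), these terms sum to $O(\lambda^2\mathcal E)$.

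*Second term.* We have $E\partial m^\sharp=E[h_jX^\sharp_j]=O(\lambda E\|\nabla X^\sharp_j\|_2)$. By (D.6), $E\varphi_j'$ can be replaced by $c_1$. Then (D.2)–(D.4) give
$$\sum_jE[h_jX_j^\sharp]=(\alpha-1)\sum_jE[h_j\eta^\sharp_j]-\sum_jE[h_j\Xi_j]=P(\alpha-1)\nu(h\eta^\sharp)+O(\lambda^2\mathcal E).$$
This proves (D.5).

By (5), $\nu(\varphi(h)x)=c_1(\alpha-1)(\lambda c+\nu(h\eta^\sharp))$. Hence
$$\sum_jE[\varphi_jX_j]-P\nu(\varphi(h)x)=\lambda c_1\bigl[\langle M,r^b\rangle-c(\alpha-1)P\bigr]+O(\lambda^2\mathcal E).\tag{D.7}$$
The function summed in (7) has $\nu$-mean $\nu(\Theta(\hat\mu))$. It equals $2\lambda^2c_1xv-\lambda^4cx^2+\psi$, where $\psi$ is even and $\|\psi\|_-=O(\lambda^5)$. After averaging over $v$, the function is bounded by $C\lambda^3(1+x^2)$, so exceptional sites contribute $O(\lambda^5\mathcal E)$. Now (D.2), (D.4), (D.7) and $\|M\|_F^2=(\alpha-1)P$ give (7).

### D.3 The cross term

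Let $\mathsf C=\mathrm{Cov}(x,v)$. By Hermite expansion, $\mathrm{Cov}(h,v)/\lambda$ and $(\mathrm{Cov}(v)-\mathrm{Id})/\lambda^2$ are standard up to $O_F(\sqrt{\mathcal E})$.

Let $\psi$ be $\eta^\sharp$ or $\lambda^{-2}\hat\mu-c_1x$. Both have norm $O(\lambda^2)$. Apply Lemma C with $Z=\varrho_j^2e\cdot v$, and take the supremum over $e$. Use Lemma A(iii) on the diagonal. Exceptional rows have bounded norm, since $\psi$ is Lipschitz. Whether $\psi$ is evaluated at $x_j$ or at $X_j$, we find
$$\mathrm{Cov}(\psi,v)=\lambda^2\bigl(\text{standard}+a'\mathsf C\bigr)+O_F(\lambda\sqrt{\mathcal E}),\qquad a'=O(1).$$
Solving $\mathsf C=c_1M\,\mathrm{Cov}(v)+M\,\mathrm{Cov}(\eta^\sharp,v)$ gives
$$\mathsf C=c_1M+\lambda^2(\text{standard})+O_F(\lambda\sqrt{\mathcal E}).$$
By (D.1), $\mathrm{Cov}(X_j,v_k)$ has the same form off the diagonal. So, off the diagonal,
$$\lambda^{-2}\mathrm{Cov}(\hat\mu_j,v_k)=cM+\lambda^2(\text{standard})+O_F(\lambda\sqrt{\mathcal E}).$$
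Since $\operatorname{tr}WM=(\alpha-1)\operatorname{tr}W$ and $|\operatorname{tr}W|\le\sum t_j^2$, we have $|\langle W,M\rangle|\le C\mathcal E$. Finally, $\|E\hat\mu\|_2\le C\lambda^2\sqrt{\mathcal E}$ and $\|Ev\|_2\le C\lambda\sqrt{\mathcal E}$. Pairing with $W$ gives (8). ∎
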